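# When Does Tensor Structure Help in Combinatorial Bandit Bayesian Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial bandit Bayesian optimization (CBBO), a learner repeatedly chooses an input and $k$ of the $T$ entries of a tensor-valued response. The kernels proposed for this problem contain a low-rank core tensor that is fitted to the data, whereas their regret analysis takes the kernel as given. We ask what it costs not to know the core, and how much of this cost its tensor structure recovers. For a separable Matérn kernel and a non-spiky core of bounded rank, we determine the minimax regret up to logarithmic factors, for every tensor shape, every $k\le 3T/4$, and every horizon beyond a polynomial in $T$. An unknown core multiplies the effective noise variance by $\sqrt{b_1b_2}$, where $b_1,b_2$ are the two longest sides of the most balanced sub-box with $k$ entries. This factor is $\sqrt k$ for vectors and matrices, and $k^{1/m}$ for cubical tensors of order $m$. Tensor structure therefore helps only from order three onward. For cubical tensors with $k$ proportional to $T$, the tensor PCA conjecture implies that no polynomial-time policy obtains the gain. The lower bound rests on a general inequality that extends the second moment method to adaptive sampling.

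## 1 Introduction

Many expensive experiments return an array of measurements, only part of which can be used. Huang et al. (2026) formalized this situation as CBBO. Their separable kernel has the form $\mathrm{vec}(A)\mathrm{vec}(A)^\top\kappa(x,x')$, where the core $A$ has low CP or tensor-train (TT) rank. It describes responses $f(x)=A\,u(x)$ with $u$ scalar. Their non-separable kernel describes sums of such terms.

Their case for tensor kernels is that vectorizing the output discards useful structure. A regret analysis with a given kernel cannot test this claim, because a known core can be flattened without loss. The structure matters only when the core must be learned, as it is in their algorithms. Since the core is finite-dimensional, one might expect learning it to add a lower-order term. We show that in the worst case it changes the leading term, however long the horizon.

Let $\kappa$ be a Matérn-$\nu$ kernel on $[0,1]^d$ and put $\alpha=\nu/(2\nu+d)$. All rates below have the form

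$$k\,N^{1-\alpha}(D/k)^{\alpha},\tag{1}$$

where $N$ is the horizon. A known core gives $D=1$: only its top $k$ and bottom $k$ entries are worth playing, and averaging them leaves a scalar problem with noise variance $1/k$. Our contributions are as follows.

- We find $D$ for an unknown low-rank core of any shape, with matching upper and lower bounds (Theorem 1).
- We attain this rate by alternating between inputs and super-arms after a short detection stage. The guarantee holds for any base kernel (Theorem 2).
- We prove that, for any finitely supported prior, the second moment bound survives adaptive choice of the observed entries, at a cost of $O(\log(eT/k))$ in sample size (Lemma 3).
- We show that vectorization is optimal among polynomial-time policies for cubical tensors with $k\asymp T$, assuming tensor PCA is hard (Theorem 3).
- For non-separable kernels, we obtain the same rate when $k\asymp T$ and the two longest modes are comparable, and show that it can fail for smaller $k$ (Section 4).

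Our analysis is worst-case over the unit ball of a reproducing kernel Hilbert space (RKHS), while that of Huang et al. is Bayesian. We use none of their theorems.

## 2 Related works

**Multi-output and combinatorial Bayesian optimization:** Chowdhury & Gopalan (2021) and Wang & Jones (2026) bound regret for a given multi-output kernel. Nika et al. (2021) and Sandberg et al. (2023) treat semi-bandits with a given Gaussian process prior. Sessa et al. (2023) adapt to an unknown scalar similarity between tasks. An unknown core can be avoided by modeling the entries independently, but the usual information-gain bound then corresponds to $D=T$. From the scalar theory we borrow the bump construction (Scarlett et al., 2017), the variance identity (Vakili et al., 2021), and phased elimination (Li & Scarlett, 2022).

**Low-rank bandits:** Katariya et al. (2017) learn a rank-one matrix by exploring its rows and columns. Zhou et al. (2020), Shi et al. (2023), and Liu et al. (2026) study low-rank tensor parameters. These models return one scalar per round and have no nonparametric input factor. The effect studied here comes from searching such a factor while observing $k$ entries at once.

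**Detection and adaptive sensing:** The factor $\sqrt k$ is the classical cost of detecting a vector of unknown direction (Ingster & Suslina, 2003). For fully observed spiked tensors, see Richard & Montanari (2014) and Perry et al. (2020). Adaptive lower bounds often compare the null with each fixed signal (Castro, 2014), which here yields only $D\gtrsim1$. Lemma 3 is inspired by Fourier growth bounds for decision trees (Tal, 2020; Sherstov et al., 2021) and the martingale induction of Girish et al. (2021), where adaptivity costs logarithmic factors per degree. Our version retains the prior's own second moment. To our knowledge, neither this inequality nor the rate for an unknown core was known.

**Table 1.** The factor $D$ in (1) for cubical outputs of order $m\ge3$.

| Model used by the learner | $D$ | Status |
|---|---|---|
| Independent entries | $T$ | Information-gain upper bound |
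| Unknown core, vectorized | $k^{1/2}$ | Tight (Theorem 1) |
| Unknown low-rank core, polynomial time, $k\asymp T$ | $k^{1/2\pm o(1)}$ | Conditional (Theorem 3) |
| Unknown low-rank core | $k^{1/m}$ | Tight (Theorem 1) |
| Known core | $1$ | Scalar theory |

## 3 CBBO with an unknown core

### 3.1 Setting and minimax rate

The output has shape $t_1\times\cdots\times t_m$, with $m\ge2$ and $t_1\ge\cdots\ge t_m\ge1$. Its entries are indexed by $[T]$, where $T=\prod_l t_l$. Throughout, $1\le k\le 3T/4$.

In each round the learner selects $x\in\mathcal X$ and a super-arm $S\subseteq[T]$ of size $k$. It observes $f_i(x)$ for $i\in S$, each with independent $\mathcal N(0,1)$ noise. The reward and cumulative regret are

$$F(x,S)=\sum_{i\in S}f_i(x),\qquad R_N=\sum_{n=1}^N\big(F^\star-F(x_n,S_n)\big),\qquad F^\star=\max F.$$

The base kernel satisfies $\kappa(x,x)\le1$, and $\|\cdot\|_\kappa$ is its RKHS norm. The TT-ranks of a tensor are the ranks of the unfoldings that separate modes $1,\dots,l$ from the others. They never exceed the CP rank.

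**Assumption 1.** The response is $f(x)=A\,u(x)$, with both factors unknown. We have $\|u\|_\kappa\le1$. The core has TT-ranks at most $r$, entries in $[-1,1]$, and $\|A\|_F^2\ge T/\mu$.

The last two conditions are the spikiness bound of matrix completion (Negahban & Wainwright, 2012). We treat $m$, $r\ge1$, $\mu\ge1$, $d$ and the Matérn parameters as constants. The symbols $c,C$ denote positive constants depending only on these, and $\tilde O,\tilde\Theta$ also hide logarithms.

**Definition 1.** Let $s\in[1,t_1]$ solve $\prod_l\min(s,t_l)=k$. Set

$$b_l=\min(s,t_l),\qquad D=\sqrt{b_1b_2},\qquad \eta=D/k,\qquad \Lambda=e\big(1+2\log(T/k)\big).$$

**Theorem 1.** Let $\kappa$ be Matérn-$\nu$ on $[0,1]^d$, and let $\mathcal R_N$ be the minimax expected regret under Assumption 1. For every $N$,

$$\mathcal R_N\ge c\,kN^{1-\alpha}(\eta/\Lambda)^{\alpha}.$$

For $N\ge T^{\max\{1/\alpha,\,1/(1-2\alpha)\}}$, we also have $\mathcal R_N=\tilde O(kN^{1-\alpha}\eta^\alpha)$.

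Appendix E contains the proof.

**Remark 1.** The vectorized problem is the shape $T\times1$, where the rank condition is empty and $D=\sqrt k$. In general,

$$D=\sqrt{k/(b_3\cdots b_m)}.$$

Low rank thus reduces regret by the factor $(b_3\cdots b_m)^{\alpha/2}$. For matrix outputs it saves nothing beyond logarithms, even at rank one.

### 3.2 An anchored two-step strategy

In this subsection $\mathcal X$ is finite and $\kappa$ is arbitrary. Put $L=\log(2NT|\mathcal X|)$ and $\mathcal E=\{1,\frac12,\frac14,\dots\}\cap[1/N,1]$. "With high probability" means with failure probability at most $e^{-CL}$, for a sufficiently large $C$. All procedures halt at round $N$.

Let $\gamma$ be a known upper bound on $\frac12\log\det(I+\eta^{-1}K)$ over Gram matrices $K$ of $N$ inputs. Write $\sigma(x)$ for the Gaussian process posterior standard deviation computed with noise variance $\eta$. An *$\epsilon$-design* for $\mathcal X'\subseteq\mathcal X$ is built by adding points of $\mathcal X'$ with $\sigma(x)>\epsilon$ until none remains. Its construction uses no observations.

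**Lemma 1.** An $\epsilon$-design $(x_j)$, truncated at $N$ points, has at most $2\gamma(1+\eta/\epsilon^2)$ points. If it is complete, its kernel ridge weights $w(x)$ satisfy, for all $x\in\mathcal X'$ and $\|h\|_\kappa\le1$,

$$\Big|h(x)-\sum_jw_j(x)h(x_j)\Big|\le\epsilon,\qquad \|w(x)\|^2\le\epsilon^2/\eta.$$

A *line* $\ell$ consists of all pairs $(x,S)$ with a fixed $x$, or all pairs with a fixed $S$, together with an orientation $\varsigma\in\{\pm1\}$. Its value is $v(\ell)=\varsigma\max_\ell\varsigma F$. Define

$$e_n=CL^2\big(k\sqrt{\eta\gamma/n}+k\gamma/n+\sqrt{kT/n}\big).$$

**Lemma 2.** For $n\le N$, there is a procedure $\mathrm{Search}(\ell,n)$ that plays $n$ pairs on $\ell$ and returns $z\in\ell$ and $\hat v\in\mathbb R$. With high probability, $|F(z)-v(\ell)|$, $|\hat v-v(\ell)|$, and the average of $|F-v(\ell)|$ over its plays are all at most $e_n$.

Both lemmas are standard, and we prove them in Appendix A.

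Alternating between $x$ and $S$ is the idea behind the CMAB-UCB2 rule of Huang et al. It needs a good starting point, because a product of two factors can have a suboptimal coordinatewise maximum. We therefore first look for an *anchor*, an input where $|u|$ is within a constant factor of its maximum. Finding one requires detecting the core, but not estimating it.

**Algorithm 1.**

*Stage 1.* Draw $\lceil CL\rceil$ independent boxes $B=B_1\times\cdots\times B_m$, where the $B_l\subseteq[t_l]$ are independent uniform subsets of size $\lfloor b_l\rfloor$. Let $\mathcal V$ consist of the products $v_2\otimes\cdots\otimes v_m$, with $v_l$ in a $\frac12$-net of the unit sphere of $\mathbb R^{\lfloor b_l\rfloor}$. We may take $|\mathcal V|\le5^{mb_2}$. For $\epsilon\in\mathcal E$ in decreasing order:

1. Play an $\epsilon$-design for $\mathcal X$ once with each box, padded to $k$ entries. Arrange the observations on $B$ at $x_j$ as a matrix $y_{j,B}$ with $\lfloor b_1\rfloor$ rows.
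2. Form $Y_B(x)=\frac{\sqrt\eta}{\epsilon}\sum_jw_j(x)y_{j,B}$. Add independent Gaussian noise to raise each entry's variance to $1$.
3. Compute $\Phi(x)=D^{-1}\max_{B,\,v\in\mathcal V}\big(\|Y_B(x)v\|^2-\lfloor b_1\rfloor\big)$. If $\max\Phi\ge4H$, where $H=CL\ge2$, pass a maximizer $x_0$ to Stage 2.

If no anchor is found, play arbitrarily for the remaining rounds.

*Stage 2.* Start two chains, whose current lines fix $x=x_0$ and have opposite orientations. In epochs $n=1,2,4,\dots$:

1. For each surviving chain with current line $\ell$, obtain $(z,\hat v)$ from $\mathrm{Search}(\ell,n)$. Let $\ell'$ be the other line through $z$, with orientation $+1$. Obtain $\hat v'$ from $\mathrm{Search}(\ell',n)$.
2. Replace $\ell$ by $\ell'$ if $\hat v'>\hat v+16e_n$.
3. Drop a chain if its $\hat v'$ is more than $8e_n$ below that of the other chain.

**Theorem 2.** Under Assumption 1, Algorithm 1 satisfies

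$$\mathbb ER_N=\tilde O\big(k\sqrt{N\eta\gamma}+k\gamma+\sqrt{kTN}\big).$$

Appendix B contains the proof. The running time is polynomial in $N,T,|\mathcal X|,|\mathcal V|$. The vectorized version has $|\mathcal V|=2$ and so runs in polynomial time.

### 3.3 Adaptive sampling and the second moment

Stage 1 fixes its boxes in advance. A learner might hope to do better by growing a box around entries that look promising. We now rule this out.

A *$(k,n)$-sampler* interacts with $\theta\in\mathbb R^T$ for $n$ rounds. In each round it chooses at most $k$ coordinates, using past observations and a random seed, and observes them with independent $\mathcal N(0,1)$ noise. Let $P_0$ and $P_\pi$ be the laws of its transcript when $\theta=0$ and when $\theta\sim\pi$. Put $\mathcal W=\{w\in[0,1]^T:\sum_iw_i\le k\}$.

**Lemma 3.** For every finitely supported prior $\pi$ and every $(k,n)$-sampler,

$$\chi^2(P_\pi\,\|\,P_0)\le\max_{w\in\mathcal W}\ \mathbb E\exp\Big(4\Lambda n\sum_iw_i\theta_i\theta_i'\Big)-1,$$

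where $\theta,\theta'\sim\pi$ are independent.

Without the factor $4\Lambda$, the expression being maximized is exactly the divergence of a fixed design that observes coordinate $i$ a total of $nw_i$ times. Appendix C contains the proof.

A *random sign core* is an outer product $a_1\circ\cdots\circ a_m$ of independent uniform vectors $a_l\in\{\pm1\}^{t_l}$. It meets Assumption 1 with $r=\mu=1$.

**Proposition 1.** Let $\pi$ be the law of $\epsilon A$ for a random sign core $A$. If $n\epsilon^2\le\eta/(60\Lambda)$, then every $(k,n)$-sampler has $\mathrm{TV}(P_\pi,P_0)\le1/8$.

Appendix D contains the proof.

### 3.4 Polynomial-time policies

Let $m\ge3$ and $t_1=\cdots=t_m=t\to\infty$. Algorithms may use real arithmetic and Gaussian sampling.

**Assumption 2 (tensor PCA conjecture).** Let $\Xi$ be a standard Gaussian tensor and $A$ an independent random sign core. For every $\delta>0$, no polynomial-time test distinguishes $\Xi$ from $T^{-1/4-\delta}A+\Xi$ with both error probabilities tending to zero.

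Evidence for this conjecture is given by Kunisky et al. (2019) and Brennan & Bresler (2020).

**Theorem 3.** Let $\kappa$ be Matérn-$\nu$, let $k\asymp T$, and let $N$ be a fixed power of $T$. Under Assumption 2, for every $\delta>0$, no polynomial-time policy has expected regret $O(kN^{1-\alpha}k^{-\alpha/2-\delta})$ uniformly under Assumption 1.

Appendix F contains the proof. At the horizons of Theorem 1, vectorized Algorithm 1 attains $\tilde O(kN^{1-\alpha}k^{-\alpha/2})$. The gap between polynomial-time and unrestricted regret is therefore $k^{\alpha(1/2-1/m)}$, up to $k^{o(1)}$.

## 4 Non-separable kernels

The non-separable kernel has one core per mode. The corresponding class is the following.

**Assumption 3.** The response is $f(x)=\sum_{l=1}^mA_lu_l(x)$, where $\sum_l\|u_l\|_\kappa\le1$ and $\kappa$ is Matérn-$\nu$ on $[0,1]^d$. Each unknown $A_l$ has entries in $[-1,1]$ and TT-ranks at most $r$.

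**Theorem 4.** Under Assumption 3 and for $N\ge T^{2/\alpha}$, some policy has expected regret $\tilde O(TN^{1-\alpha}(t_1/T)^\alpha)$. If $k\asymp T$ and $t_1\asymp t_2$, the minimax regret is $\tilde\Theta(kN^{1-\alpha}(D/k)^\alpha)$.

No lower bound on $\|A_l\|_F$ is needed here. Some restriction on $k$ is necessary, because one component can confine the learner to a matrix slice of another.

**Proposition 2.** Under Assumption 3, if $k\le3t_1t_2/4$ and $N\ge k^{1/\alpha}$, the minimax regret is at least $c\,kN^{1-\alpha}(\Lambda\sqrt k)^{-\alpha}$. Two rank-one cores whose entries have magnitude at least $2^{-m}$ suffice.

The proofs are in Appendices G and H.

## 5 Conclusion and discussion

The worst-case cost of an unknown core is the cost of detecting it, paid again in every region of the input space that might contain the optimum. Low rank reduces this cost only through the modes beyond the two longest. For cubical tensors with $k\asymp T$, realizing the reduction would solve tensor PCA in its conjectured hard regime.

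We have not determined the dependence on $r$ and $\mu$, the rate at short horizons, the polynomial-time rate for $k\ll T$, or the non-separable rate outside Theorem 4.

## A The proofs of Lemmas 1 and 2

**Lemma 1.** Each added point raises $\frac12\log\det(I+\eta^{-1}K)$ by at least

$$\tfrac12\log(1+\epsilon^2/\eta)\ge\frac1{2(1+\eta/\epsilon^2)}.$$

This bounds the number of points. For $w(x)=(K+\eta I)^{-1}(\kappa(x_j,x))_j$, expanding the square gives

$$\sigma(x)^2=\Big\|\kappa(x,\cdot)-\sum_jw_j(x)\kappa(x_j,\cdot)\Big\|_\kappa^2+\eta\|w(x)\|^2.\tag{2}$$

The other two claims follow from (2) and the reproducing property. ∎

We will repeatedly use that, for $\epsilon\le1$,

$$\epsilon\min\{n,\ \gamma(1+\eta/\epsilon^2)\}\le\gamma+\sqrt{n\eta\gamma}.\tag{3}$$

**Lemma 2.** Multiplying the observations by $\varsigma$ reduces to $\varsigma=1$. We clip $\hat v$ to $[-k,k]$.

*Fixed $x$.* Use the UCB rule of Kveton et al. (2015). An entry observed $n_i$ times has radius $\sqrt{CL/\max(1,n_i)}$ about its empirical mean, which is initially zero. With high probability all these intervals are valid. In each round, both the shortfall of the played set and the error of its upper bound as an estimate of $v(\ell)$ are then at most twice its total radius. By Cauchy–Schwarz, the total radii sum to $O(\sqrt{LkTn})$. Return the pair and upper bound from the round with the smallest total radius.

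*Fixed $S$.* The function $h=F(\cdot,S)/k$ has norm at most $1$ and is observed with noise variance $1/k\le\eta$. For decreasing $\epsilon\in\mathcal E$, play an $\epsilon$-design for the surviving inputs. By Lemma 1, with high probability all estimates have error at most $\beta\epsilon$, where $\beta=C\sqrt L$. Discard inputs more than $2\beta\epsilon$ below the empirical best. If the phases finish early, play the empirical best.

The maximizer always survives, and inputs played in phase $\epsilon$ are $8\beta\epsilon$-optimal for $h$. By (3), the total shortfall in $F$ is $O(L^{3/2}k(\gamma+\sqrt{n\eta\gamma}+1))$, which is at most $ne_n$.

Return the empirical best of the last completed phase and $k$ times its estimate. The phases down to $\epsilon$ use $O(\gamma L+\gamma\eta/\epsilon^2)$ rounds. Hence either $n=O(\gamma L)$, in which case $e_n\ge2k$ and any output is valid, or the last completed phase has $\epsilon=O(\sqrt{\eta\gamma/n}+1/N)$. Both error bounds follow. ∎

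## B The proof of Theorem 2

We work on the intersection of the high-probability events below. Its complement contributes $O(1)$ to the expected regret. Let $U=\max_x|u(x)|\le1$, so that each round costs at most $2kU$.

**Part 1. Some box carries signal.** Let $A_B$ be the restriction of $A$ to $B$, arranged as a matrix. The variable $\|A_B\|_F^2/|B|$ lies in $[0,1]$ and has mean at least $1/\mu$. It is therefore at least $1/(2\mu)$ with probability at least $1/(2\mu)$. Since $2^{-m}k\le|B|\le k$, with high probability some drawn box has $\|A_B\|_F^2\ge2^{-m}k/(2\mu)$.

Restriction to a box and contraction of the last mode do not increase TT-ranks. The last unfolding has rank at most $r$, so its squared operator norm is at least $1/r$ times its squared Frobenius norm. A $\frac12$-net attains half the operator norm. Contracting modes $m,\dots,2$ in turn gives

$$\rho:=\max_{B,v}\frac{\|A_Bv\|^2}k\in[\rho_0,1],\qquad \rho_0=\frac{(4r)^{1-m}2^{-m}}{2\mu}.$$

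**Part 2. The anchor.** In phase $\epsilon$, put $\bar u(x)=\sum_jw_j(x)u(x_j)$, so that $|\bar u-u|\le\epsilon$. The variable $\|Y_B(x)v\|^2$ is noncentral chi-square, with $b=\lfloor b_1\rfloor$ degrees of freedom and noncentrality

$$\zeta=D\cdot\frac{\|A_Bv\|^2}{k}\cdot\frac{\bar u(x)^2}{\epsilon^2}.$$

Such a variable is within $2\sqrt{(b+2\zeta)z}+2z$ of $b+\zeta$ with probability at least $1-2e^{-z}$ (Birgé, 2001, Lemma 8.1). Take $z=Cb_2L$, which permits a union bound over $x,B,v,\epsilon$. The deviation is at most $\zeta/2+2\sqrt{b_1z}+6z\le\zeta/2+HD$. With $g(x)=\rho\,\bar u(x)^2/\epsilon^2$, we obtain

$$\tfrac12g(x)-H\le\Phi(x)\le\tfrac32g(x)+H.$$

Suppose the phase returns $x_0$. Then $g(x_0)\ge2H\ge4$, so $|\bar u(x_0)|\ge2\epsilon$. Moreover, every $x$ has $g(x)\le2\Phi(x_0)+2H\le5g(x_0)$. Hence

$$U\le\sqrt5\,|\bar u(x_0)|+\epsilon\le3|\bar u(x_0)|\le6|u(x_0)|.\tag{4}$$

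If the phase returns nothing, then $g<10H$ everywhere, so $U\le\epsilon(1+\sqrt{10H/\rho_0})$. Every phase that starts therefore has $U=\tilde O(\epsilon)$. By Lemma 1 and (3), Stage 1 costs $\tilde O(k\gamma+k\sqrt{N\eta\gamma})$. If all phases fail, then $U=\tilde O(1/N)$ and the remaining rounds cost $\tilde O(k)$.

**Part 3. A good chain survives.** The reward is the product of $u(x)$ and $\sum_{i\in S}A_i$. On a line, write $p$ for the fixed factor and $q$ for the free factor. Call the line *good* if some optimal pair has corresponding factors $(p^\star,q^\star)$ with $p^\star=\tau\varsigma p$ for some $\tau\in[0,6]$. By (4), one of the two initial lines is good.

Let $\ell$ be good in epoch $n$. Write $e=e_n$, and let the returned pair $z$ have factors $(p,q)$. The factors $(p,q^\star)$ occur on $\ell$, so $\varsigma p(q^\star-q)\le e$. Multiplying by $\tau$ gives $F^\star-p^\star q\le6e$. Since $(p^\star,q)$ occurs on $\ell'$,

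$$\hat v'\ge F^\star-7e.\tag{5}$$

No estimate exceeds $F^\star+e$, so this chain is not dropped.

Suppose next that $\ell$ is replaced by $\ell'$. If $\tau=0$, then $p^\star=0$ and $F^\star=0$. Thus $(p^\star,q)$ is also optimal, and $\ell'$ is good. If $\tau>0$, then $q^\star$ maximizes $\varsigma pq'$ over attainable $q'$. Hence $v(\ell)=pq^\star$ and $|p||q-q^\star|\le e$. The replacement rule gives

$$14e<v(\ell')-v(\ell)\le(p^\star-p)q^\star\le7|p||q^\star|.$$

It follows that $|q-q^\star|<|q^\star|/2$. So $q^\star/q\in[2/3,2]$, and $\ell'$ is again good. By induction, every epoch has a good chain.

**Part 4. Regret of Stage 2.** By (5), every chain surviving epoch $n$ has $\hat v'\ge F^\star-15e_n$. Whether or not its line is replaced, its next current line has value at least $F^\star-32e_n$. The second line it searches in epoch $2n$ passes through the returned pair, so has value at least $F^\star-33e_n$.

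By Lemma 2, each of the at most four searches in epoch $2n$ costs at most $2n(33e_n+e_{2n})$. That epoch starts only if $2n\le N$, and $ne_n$ is nondecreasing. The first epoch costs at most $8k$. Stage 2 therefore costs $O(LNe_N)$, which completes the proof. ∎

## C The proof of Lemma 3

**Part 1. Expansion of the likelihood ratio.** Work under $P_0$. Realize the observation of coordinate $i$ in round $j$ as $B_i(j)-B_i(j-1)$, for independent Brownian motions $B_i$. Let $h_i(t)$ indicate that $i$ is chosen in round $\lceil t\rceil$. This process is predictable for the filtration generated by the seed and the Brownian motions. Put

$$W_i(t)=\int_0^th_i\,dB_i,\qquad\lambda_i(t)=\int_0^th_i(t')\,dt',\qquad X_\theta=\sum_i\theta_iW_i.$$

The likelihood ratio of the transcript is $\mathbb E_\pi\exp\big(X_\theta(n)-\frac12\langle X_\theta\rangle(n)\big)$. By the Hermite expansion of an exponential martingale (Revuz & Yor, 1999, Section IV.3), the exponential equals $\sum_{j\ge0}I_j(\theta,n)$ almost surely. Here $I_0=1$ and $I_j=\int I_{j-1}\,dX_\theta$.

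For a word $\omega$ over $[T]$, let $\theta_\omega$ be the product of the corresponding coordinates, and define $\lambda_\omega$ likewise. Put $c_\omega=\mathbb E_\pi\theta_\omega$ and

$$M^j_\omega(t)=\mathbb E_\pi[\theta_\omega I_j(\theta,t)],\qquad Q^j_\omega(\lambda)=\frac1{j!}\sum_{|\omega'|=j}c_{\omega\omega'}^2\lambda_{\omega'}.$$

Each $Q^j_\omega$ is a homogeneous polynomial with nonnegative coefficients. For $j\ge1$, the definition of $I_j$ and the symmetry of $c_\omega$ give

$$dM^j_\omega=\sum_iM^{j-1}_{\omega i}\,dW_i,\qquad\partial_iQ^j_\omega=Q^{j-1}_{\omega i}.\tag{6}$$

**Part 2. A self-normalized moment bound.** Fix $\delta>0$ and $p=1+\log(T/k)$. Evaluate the polynomials at $\lambda(t)+\delta\mathbf 1$, and define

$$\rho^j_\omega=(M^j_\omega)^2/Q^j_\omega,\qquad G^j_\omega=Q^j_\omega\,(\rho^j_\omega)^p.$$

If $Q^j_\omega$ is the zero polynomial, then $M^j_\omega\equiv0$ by (6), and we set $\rho^j_\omega=G^j_\omega=0$. Otherwise $Q^j_\omega$ is bounded away from zero and infinity on $[0,n]$.

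Abbreviate $\rho=\rho^j_\omega$, and use a subscript $i$ for the index pair $(j-1,\omega i)$. By Itô's formula and (6), the drift of $G^j_\omega=|M^j_\omega|^{2p}(Q^j_\omega)^{1-p}$ is

$$\sum_ih_iQ_i\big[p(2p-1)\rho^{p-1}\rho_i-(p-1)\rho^p\big].$$

Young's inequality gives $p\rho^{p-1}y\le(p-1)\rho^p+y^p$. Taking $y=(2p-1)\rho_i$ and using $h_i\le1$, we bound the drift by $(2p-1)^p\sum_iG_i$.

All the processes $M$ have bounded moments of every order on $[0,n]$, so the stochastic integral in Itô's formula has mean zero. Also $G^0_\omega=c_\omega^2$, and $G^j_\omega(0)=0$ for $j\ge1$. Induction on $j$, using (6), yields

$$\mathbb E\,G^j_\omega(t)\le(2p-1)^{pj}\,Q^j_\omega(t\mathbf 1).\tag{7}$$

**Part 3. Summation over degrees.** Take the empty word and omit it from the notation. Let $q_j=\max_{w\in\mathcal W}Q^j(nw)$. Since $\lambda(n)/n\in\mathcal W$, we have $Q^j(\lambda(n))\le q_j$. Since $(k/T)\mathbf 1\in\mathcal W$, homogeneity gives $Q^j(n\mathbf 1)\le(T/k)^jq_j$.

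Now write $(M^j)^2=(G^j)^{1/p}(Q^j)^{1-1/p}$. Apply Hölder's inequality and (7), and let $\delta\to0$. This gives

$$\mathbb E\,M^j(n)^2\le\big((2p-1)(T/k)^{1/p}\big)^jq_j\le\Lambda^jq_j.$$

Let $\Psi$ be the right side of the lemma. Because $Q^j(nw)=\mathbb E(n\sum_iw_i\theta_i\theta_i')^j/j!\ge0$, we have $(4\Lambda)^jq_j\le\Psi$ for every $j\ge1$. By Fatou's lemma and Minkowski's inequality,

$$\sqrt{\chi^2(P_\pi\|P_0)}\le\sum_{j\ge1}\|M^j(n)\|_2\le\sum_{j\ge1}2^{-j}\sqrt\Psi=\sqrt\Psi.\qquad∎$$

## D The proof of Proposition 1

The entrywise product of two independent random sign cores is again a random sign core. By Lemma 3, it suffices to study $Z=\sum_iw_iA_i$ for $w\in\mathcal W$. We claim that

$$\|Z\|_q\le q/\eta\qquad\text{for every integer }q\ge2.\tag{8}$$

Let $\varepsilon_1,\dots,\varepsilon_t$ be independent signs, independent of $(Z_1,\dots,Z_t)$. Conditionally on the $Z_j$, apply the better of Khintchine's inequality and Cauchy–Schwarz. Then apply Minkowski's inequality in $L^{q/2}$. This gives

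$$\Big\|\sum_j\varepsilon_jZ_j\Big\|_q^2\le\min(q,t)\sum_j\|Z_j\|_q^2.$$

Using this once per mode, together with $\|w\|_2^2\le k$, yields $\|Z\|_q^2\le k\prod_l\min(q,t_l)$.

If $q\le D$, then $q\le s$, and the product is at most $q^2b_3\cdots b_m=q^2k/D^2$. If $q>D$, then $|Z|\le k\le qk/D$. This proves (8).

Put $\beta=4\Lambda n\epsilon^2$, so that $e\beta/\eta\le1/5$. Since $\mathbb EZ=0$ and $q!\ge(q/e)^q$,

$$\mathbb Ee^{\beta Z}-1\le\sum_{q\ge2}(e\beta/\eta)^q\le1/20.$$

Therefore $\mathrm{TV}\le\frac12\sqrt{\chi^2}\le1/8$. ∎

## E The proof of Theorem 1

The Matérn RKHS on $[0,1]^d$ is the Sobolev space $H^{\nu+d/2}$ with an equivalent norm (Wendland, 2005, Chapter 10).

**Part 1. Upper bound.** Functions in the unit ball are uniformly Hölder. Restricting to a grid of size $N^{O(1)}$ therefore costs $O(k)$ in total.

These functions also extend, with comparable Sobolev norm, to the torus of side $3$. By the inclusion theorem for RKHSs, $\kappa$ is dominated in the positive semidefinite order by

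$$C\sum_{j\in\mathbb Z^d}(1+|j|^2)^{-\nu-d/2}e^{2\pi\mathrm i\langle j,x-x'\rangle/3}.$$

Sylvester's identity and Hadamard's inequality then give

$$\log\det(I+\eta^{-1}K)\le\sum_j\log\big(1+CN\eta^{-1}(1+|j|^2)^{-\nu-d/2}\big)=O\big((N/\eta)^{1-2\alpha}\big).$$

The first term in Theorem 2 becomes $\tilde O(kN^{1-\alpha}\eta^\alpha)$. Since $1/k\le\eta\le1$, it dominates the second when $N^\alpha\ge T$ and the third when $N^{1-2\alpha}\ge T$.

**Part 2. Hard instances.** For small $\epsilon$, divide $[0,1]^d$ into $M\asymp\epsilon^{-d/\nu}$ equal cubes. Rescale a fixed smooth bump to a function $u_j$ supported inside cube $j$, with $0\le u_j\le\epsilon=\max u_j$. Its norm is $O(\epsilon M^{\nu/d})$, which we make at most $1/2$ by the choice of $M$. Let $N_j$ count the rounds played in cube $j$. We use three facts.

(a) Under $f=0$, we have $\sum_j\mathbb EN_j=N$.

(b) If at least half the entries of a sign core $A$ are positive, its top $k$ entries sum to at least $\min(k,T-k)\ge k/3$. For $f=Au_j$, the event $N_j\le N/2$ then forces $R_N\ge k\epsilon N/6$.

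(c) A $(k,n)$-sampler for $\theta$ can simulate a policy on $f=\theta u_j/\epsilon$ for long enough to decide whether $N_j\le n$. It answers queries outside cube $j$ with pure noise. Inside, it takes a real observation $y$ and returns $\tau y+\sqrt{1-\tau^2}\,\xi$, where $\tau=u_j(x)/\epsilon$ and $\xi$ is fresh standard noise. It stops if the policy requests visit $n+1$.

**Part 3. Lower bound.** Take $\epsilon=c(\eta/(\Lambda N))^\alpha$ and $n=\lfloor8N/M\rfloor$. Note that $N\epsilon^2/M=O(N\epsilon^{1/\alpha})$. For small $c$, we therefore have $n\le N/2$ and $n\epsilon^2\le\eta/(60\Lambda)$.

By (a) and Markov's inequality, some $j$ has $\Pr(N_j\le n)\ge7/8$ under $f=0$. By (c) and Proposition 1, this probability is at least $3/4$ under $f=Au_j$ with a random sign core. By symmetry, the condition in (b) has probability at least $1/2$. Both events hold with probability at least $1/4$, so $\mathbb ER_N\ge k\epsilon N/24$. ∎

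## F The proof of Theorem 3

Suppose such a policy exists. We may assume $\delta<1-2\alpha$. Use the instances of Appendix E with

$$\epsilon=(k^{-1/2-\delta}/N)^\alpha,\qquad n=\lfloor k^{\delta/2}N/M\rfloor.$$

The assumed regret is $o(k\epsilon N)$. Since $M\ge ck^{(1-2\alpha)/2}$, we have $n\le N/2$ for large $t$. Also $n\epsilon^2=O(k^{-1/2-\delta/2})$, so eventually $\sqrt n\,\epsilon\le T^{-1/4-\delta/5}$.

Let $Y$ be an instance of the testing problem in Assumption 2 with parameter $\delta/5$. Scale it and add noise, so that the signal amplitude becomes $\sqrt n\,\epsilon$ and the noise variance stays $1$. Append $n-1$ independent standard Gaussian tensors, and mix the $n$ tensors by an orthogonal matrix whose first column is $\mathbf 1/\sqrt n$. This gives $n$ independent unit-noise observations of $0$ or of $\epsilon A$.

Choose $j$ uniformly at random. Run simulation (c) once on these observations and once on their negatives. Declare a signal if either run requests more than $n$ visits to cube $j$.

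Under the null, (a) bounds the error probability by $2k^{-\delta/2}$. Under the alternative, one of $\pm A$ meets the condition in (b). That run has $N_j\le n$ with probability at most $6\,\mathbb ER_N/(k\epsilon N)=o(1)$. The test runs in polynomial time, contradicting Assumption 2. ∎

## G The proof of Theorem 4

Discretize as in Appendix E. In this proof we set $\eta=t_1/T$, and take $\gamma=O((N/\eta)^{1-2\alpha})$ accordingly. Each entry $f_i$ has norm at most $1$.

Every value $f(x)$ has TT-ranks at most $mr$ and Frobenius norm at most $\sqrt T$. The TT-SVD (Oseledets, 2011) represents it by $O(t_1)$ parameters bounded by $\sqrt T$. Rounding them gives a finite set $\mathcal G$, with $\log|\mathcal G|=O(t_1L)$, that approximates every possible $f(x)$ to Frobenius error $1/N$.

**Part 1. Design.** Maintain a set of active pairs, initially all pairs, over phases $\epsilon\in\mathcal E$. Within a phase, let $\sigma_i$ be the posterior standard deviation from the design pairs that contain entry $i$. Add active pairs with $\sum_{i\in S}\sigma_i(x)^2>T\epsilon^2$ until none remains, then play the design.

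Each addition raises the sum of the $T$ information gains by at least $\frac12\log(1+T\epsilon^2/\eta)$. That sum is at most $T\gamma$. The phase therefore uses at most $2\gamma(T+\eta/\epsilon^2)$ rounds.

**Part 2. Denoising.** Fix $x$. By (2), the entrywise ridge estimate $\hat f_i$ has bias at most $\sigma_i$. Its noise terms $\xi_i$ are independent Gaussians with variances at most $\sigma_i^2/\eta$. Put $\bar\sigma_i=\max(\sigma_i,\epsilon)$ and $\|g\|_x^2=\sum_ig_i^2/\bar\sigma_i^2$.

Let $\hat g\in\mathcal G$ minimize $\|\hat g-\hat f\|_x$, and let $g_0\in\mathcal G$ approximate $f(x)$. Then $\|\hat f-\xi-g_0\|_x\le2\sqrt T$. For fixed $g$, the variance of $\langle\xi,g\rangle_x$ is at most $\|g\|_x^2/\eta$. Optimality of $\hat g$ and a union bound over $\mathcal G$ give, with high probability,

$$\|\hat g-g_0\|_x^2\le2\langle\hat f-g_0,\hat g-g_0\rangle_x\le2\|\hat g-g_0\|_x\big(2\sqrt T+\sqrt{Ct_1L/\eta}\big).$$

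Thus $\|\hat g-f(x)\|_x=O(\sqrt{TL})$. Active pairs have $\sum_{i\in S}\bar\sigma_i^2\le2T\epsilon^2$. By Cauchy–Schwarz, $\sum_{i\in S}\hat g_i$ estimates $F(x,S)$ to within $CT\epsilon\sqrt L$, simultaneously for all active $S$.

**Part 3. Regret.** Discard pairs more than twice this error below the empirical best. After the last phase, play any survivor. An optimal pair always survives, and each round of phase $\epsilon$ costs $\tilde O(T\epsilon)$. As in (3), the total is

$$\tilde O\big(T\sqrt{N\eta\gamma}+T^2\gamma+T\big).$$

The first term dominates when $N\ge T^{2/\alpha}$.

Finally, $k\le sT/t_1$ implies $b_l\ge t_lk/T$ for every $l$. So $D\asymp t_1$ when $k\asymp T$ and $t_1\asymp t_2$. The lower bound of Theorem 1 applies with $u_2=\cdots=u_m=0$. ∎

## H The proof of Proposition 2

Let $\Sigma$ be the slice $i_3=\cdots=i_m=1$. Take $A_1=\mathbf 1\circ\mathbf 1\circ v_3\circ\cdots\circ v_m$ with $v_l=(1,\frac12,\dots,\frac12)$. Let $u_1\equiv c_1>0$ have norm at most $1/2$. We compare the null $f=c_1A_1$ with $f=c_1A_1+Au_j$. Here $A$ is a random sign core, and $u_j$ is a bump from Appendix E of height $\epsilon=c(\Lambda\sqrt k\,N)^{-\alpha}$.

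We may assume that the expected regret under the null is at most $k\epsilon N$. Each entry played outside $\Sigma$ costs at least $c_1/2$ there. Let $O_j$ count such entries played in cube $j$. Some $j$ satisfies both $\mathbb EN_j\le3N/M$ and $\mathbb EO_j\le6k\epsilon N/(c_1M)$. Put

$$n=\lfloor48N/M\rfloor,\qquad n'=96k\epsilon N/(c_1M).$$

The event $E=\{N_j\le n,\ O_j\le n'\}$ has null probability at least $7/8$. It is determined by the run stopped just before either limit is exceeded.

We add the signal in two steps. First add $Au_j$ on $\Sigma$ only. Proposition 1 for the shape $t_1\times t_2$, where $D=\sqrt k$, shows that for small $c$ this changes the probability of $E$ by at most $1/8$.

Next add it outside $\Sigma$. For each $A$, the Kullback–Leibler divergence between the two stopped runs is at most $n'\epsilon^2/2=O(k\epsilon)$. This is $O(c)$ because $N\ge k^{1/\alpha}$. By Pinsker's inequality, the probability of $E$ changes by at most another $1/8$.

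With probability at least $1/2$, at least half the entries of $A$ on $\Sigma$ are positive. This event and $E$ hold together with probability at least $1/8$. When they do, $F^\star\ge kc_1+k\epsilon/3$, while at least $N-n\ge N/2$ rounds earn at most $kc_1$. Hence $\mathbb ER_N\ge k\epsilon N/48$. ∎
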